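# Eigenvector Heterogeneity Can Create Benign Overfitting in Linear Personalized Federated Learning: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing risk bounds for overparameterized personalized federated learning treat data heterogeneity as a penalty. We determine how much it can help. In a subgaussian linear regression model, $M$ clients with $2N$ samples each share a covariance spectrum in dimension $d$ but may have different eigenvectors, and the test error is averaged over these clients. For $M$ and $d/(MN)$ above a constant, we find the smallest variance of the minimum norm solution over all eigenvectors and all linear personalization rules, up to constant factors and an additive $1/M$. For every positive spectrum and $d\ge M^{3/2}N$, some choice of eigenvectors gives small-step meta learning a variance of $O(M^{-1/2})$ times the noise level. For summable power-law spectra and geometric spectra, identical clients have variance bounded away from zero, and no choice of eigenvectors or linear rule improves on the rate $M^{-1/2}$.**

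***Index Terms*—federated learning, personalization, benign overfitting, data heterogeneity, lower bounds**

## I. Introduction

In personalized federated learning (FL), clients train a common base model and then adapt it to their own data. An overparameterized base model can fit the label noise exactly. This overfitting is called *benign* if the variance caused by the noise vanishes as the data grow.

Chen and Chen [1] bounded the excess risk of the minimum norm base model for model agnostic meta learning (MAML). With $M$ clients and $2N$ samples per client, their variance term has order

$$\Big(\frac{k^*}{MN}+\frac{MN}{R_{k^*}}\Big)(1+\mathbb V).\tag{1}$$

Here $k^*$ and $R_{k^*}$ are an effective dimension and an effective rank of a client-averaged matrix, and $\mathbb V$ measures how much the eigenvalues differ between clients. They conclude that heterogeneity works against benign overfitting. However, their data model also gives each client its own eigenvectors. This leads to the question:

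> With the spectrum of every client held fixed, how small can differences in eigenvectors make the variance?

We answer it for linear regression with many clients, up to constant factors and an additive $1/M$.

### A. Related works

a) **Overparameterized meta learning:** MAML [3] was applied to personalized FL in [4]. The upper bound of [1] is extended to implicit MAML in [2]. Ju et al. [5] study the minimum norm MAML solution for isotropic Gaussian features. Huang et al. [6] give upper and lower bounds for MAML trained by stochastic gradient descent, which does not interpolate.

b) **Benign overfitting:** For i.i.d. samples, Bartlett et al. [7] characterize the variance through effective ranks. Their lower bound excludes benign overfitting for summable power-law spectra and geometric spectra. It does not carry over to heterogeneous clients, as Example 2 shows. Lower bounds of the form (sample size)/(dimension) appear in [8], [9]. Our upper bound uses the head and tail decomposition of [7], [10]. Our construction reproduces, with a prescribed spectrum, the shared-plus-private feature map of Evgeniou and Pontil [11].

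c) **Interpolation of heterogeneous data:** The closest result is that of Song et al. [12], who show that covariate shift between two sources can reduce the risk of the pooled interpolator. They assume eigenvalues bounded above and below, and a dimension proportional to the sample size. Other work studies multiple descent caused by heterogeneous sources [13], concatenation of feature blocks [14], and perturbations of a single covariance [15]. To our knowledge, the best variance attainable from a given client spectrum has not been determined before, even without personalization.

### B. Our contributions

Let $R_k(\Lambda)$ be the effective rank of the spectrum of *one* client, defined in (5), and put

$$\rho:=\min_{N\le k<d}\Big\{\frac{k}{MN}+\frac{N}{k+R_k(\Lambda)}\Big\}+\frac{MN}{d}.\tag{2}$$

We measure variance in units of the noise level and work in the model of Section III-A.

- **C1)** For all eigenvectors and all linear personalization rules, the variance is at least $c\rho-1/M$.
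- **C2)** For every positive spectrum, if $M$ and $d/(MN)$ exceed a constant, we construct eigenvectors for which small-step MAML has variance at most $C\rho$. This is always $O(M^{-1/2}+MN/d)$.
- **C3)** For summable power-law spectra and geometric spectra, with large $M$ and $d\ge M^{3/2}N$, the optimal variance has order $M^{-1/2}$. It is attained by covariances whose pairwise distances tend to zero, whereas equal covariances give variance bounded away from zero.

## II. Preliminaries: Personalized FL with a Linear Rule

Client $m$ has a training set $(X_m^t,y_m^t)$ and a validation set $(X_m^v,y_m^v)$, each with $N$ samples in $\mathbb R^d$. Write $n=MN$. A *linear personalization rule* maps a base model $\theta_0$ to

$$\theta_m(\theta_0)=\theta_0+H_m\,(y_m^t-X_m^t\theta_0),\tag{3}$$

where $H_m\in\mathbb R^{d\times N}$ is any measurable function of $X_m^t$ with $\mathbb E\|H_m\|^4<\infty$. The function may depend on the client and its covariance.

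One-step MAML is $H_m=\frac{\alpha}{N}X_m^{t\top}$, and conventional FL is $H_m=0$. Multi-step MAML with any step sizes and implicit MAML also have the form (3).

The test error is

$$\mathcal R(\theta_0)=\frac1M\sum_{m=1}^M\mathbb E\big(x_m^\top\theta_m(\theta_0)-y_m\big)^2,$$

where the expectation is over a fresh training set and a fresh test point of client $m$. The excess risk is $\mathcal E(\theta_0)=\mathcal R(\theta_0)-\mathcal R(\theta_0^*)$, where $\theta_0^*$ minimizes $\mathcal R$.

## III. Main Results: The Best Case over Eigenvectors

### A. Model and Assumptions

We use the data model of [1], with continuous features and a common spectrum.

**Assumption.**

1. *The model is overparameterized: $d>2n$.*
2. *Samples are independent and $y_m=x_m^\top\theta_m^{\rm gt}+\epsilon_m$. The noise is independent of the features, with mean zero and variance $\sigma^2$.*
3. *The features are $x_m=V_m\Lambda^{1/2}z$, where $V_m$ is orthogonal and $\Lambda={\rm diag}(\lambda_1\ge\dots\ge\lambda_d>0)$. We write $Q_m=V_m\Lambda V_m^\top$.*
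4. *The entries of $z$ are independent and $\sigma_x$-subgaussian, with densities, mean zero and variance one.*

Fix $\delta\in(0,1)$. The positive constants $c,C$ depend only on $\sigma_x$ and $\delta$, and may change between occurrences.

**Definition 1** (Minimum norm solution). *The base model $\hat\theta_0$ is the minimizer of $\sum_m\|X_m^v\theta_m(\theta_0)-y_m^v\|^2$ that has the smallest Euclidean norm.*

Stack $X_m^v$ above $X_m^t$ to form $X_m=Z_m\Lambda^{1/2}V_m^\top$. Stack the clients to form $X\in\mathbb R^{2n\times d}$ and $y\in\mathbb R^{2n}$. Define

$$A_m=[\,I_N,\ -X_m^vH_m\,],\qquad A={\rm diag}(A_1,\dots,A_M),\qquad \Phi=AX,$$

$$W_m=\mathbb E\big[(I-H_mX_m^t)^\top Q_m(I-H_mX_m^t)\big],\qquad W=\frac1M\sum_mW_m.$$

The $m$-th row block of $\Phi$ is $\Phi_m=X_m^v(I-H_mX_m^t)$, so $\mathbb E[\Phi_m^\top\Phi_m]=NW_m$.

**Proposition 1** (Variance). *Almost surely, $\hat\theta_0=\Phi^\dagger Ay$ and*

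$$\mathbb E_\epsilon\,\mathcal E(\hat\theta_0)=\|\mathbb E_\epsilon\hat\theta_0-\theta_0^*\|_W^2+\sigma^2\mathcal V,\qquad \mathcal V:=\|W^{1/2}\Phi^\dagger A\|_F^2\ \ge\ \|W^{1/2}\Phi^\dagger\|_F^2.\tag{4}$$

*Proof.* The vector of validation residuals is $A(y-X\theta_0)$. Both $A$ and $X$ have full row rank almost surely, so $\Phi$ has rank $n$ and $\hat\theta_0=\Phi^\dagger Ay$. By (3), $\mathcal R(\theta_0)$ equals $\frac1M\sum_m\|\theta_0-\theta_m^{\rm gt}\|_{W_m}^2$ plus a constant. Hence $\mathcal E(\theta_0)=\|\theta_0-\theta_0^*\|_W^2$, and averaging over the noise gives the identity. The inequality follows from $AA^\top\succeq I$. ∎

### B. Main results

The effective ranks of the client spectrum are

$$R_k(\Lambda)=\frac{\big(\sum_{i>k}\lambda_i\big)^2}{\sum_{i>k}\lambda_i^2},\qquad 0\le k<d.\tag{5}$$

Write $\rho=\rho_0+n/d$, where $\rho_0$ is the minimum in (2). The constraint $k\ge N$ and the choice $k=\lceil N\sqrt M\rceil$ show that every spectrum satisfies

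$$1/M\le\rho_0\le 3/\sqrt M.\tag{6}$$

**Theorem 1** (Lower bound). *Suppose Assumptions 1–4 hold. For all orthogonal $V_1,\dots,V_M$ and every linear personalization rule, with probability at least $1-\delta$,*

$$\mathcal V\ge c\rho-1/M.$$

**Theorem 2** (Matching construction). *Suppose Assumptions 1–4 hold, $M\ge C$ and $d\ge Cn$. Put $k=2\lceil n\rho_0\rceil$. There are orthogonal $V_1,\dots,V_M$ with*

$$\max_{l,m}\|Q_l-Q_m\|\le3\sqrt{\lambda_1\lambda_k}$$

*for which the following holds. Consider one-step MAML with*

$$|\alpha|\,(\lambda_1+{\rm tr}\,\Lambda/N)\le c.\tag{7}$$

*Fix any $\bar\theta\in\mathbb R^d$ and let $\Delta^2=\frac1M\sum_m\|\theta_m^{\rm gt}-\bar\theta\|_{Q_m}^2$. Then, with probability at least $1-\delta$,*

$$\mathcal V\le C\rho,\qquad \mathbb E_\epsilon\,\mathcal E(\hat\theta_0)\le C\Big(\sigma^2\rho+\frac{\|\bar\theta\|^2\,{\rm tr}\,\Lambda}{n}+\Delta^2\Big).$$

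For identical clients, the tail term in (1) is $MN/R_k$. In (2) it becomes $N/(k+R_k)+MN/d$, for two reasons. First, the clients can place their tails in nearly orthogonal directions, which removes the factor $M$. Second, each of the $k$ leading eigenvectors can be tilted slightly toward a private direction. This creates $k$ private directions of equal variance without changing any eigenvalue. Theorem 1 shows that no other arrangement does better, up to the stated accuracy.

**Corollary 1** (Square-root law). *Suppose Assumptions 1–4 hold and $R_k(\Lambda)\le\kappa k$ for all $1\le k<d$. Allow the constants to depend also on $\kappa$, and let $M\ge C$ and $d\ge M^{3/2}N$. Each of the following bounds holds with probability at least $1-\delta$.*

1. *If $V_1=\dots=V_M$, every linear rule has $\mathcal V\ge c$.*
2. *For all $V_1,\dots,V_M$, every linear rule has $\mathcal V\ge c/\sqrt M$.*
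3. *With the eigenvectors of Theorem 2, one-step MAML under (7) has $\mathcal V\le C/\sqrt M$. The index $k$ in that theorem is at least $cN\sqrt M$.*

**Example 1** (Nearly identical clients). The corollary applies to $\lambda_i=i^{-a}$ with $a>1$, and to $\lambda_i=e^{-i}$. In both cases the trace is bounded, so (7) allows a constant step size. Suppose the clients share a ground truth of bounded norm and $\sigma>0$ is fixed. Equal covariances then give an excess risk bounded away from zero, while the construction gives $\Theta(M^{-1/2})$. Its covariances differ by only $O((N\sqrt M)^{-a/2})$ in the first case and $O(e^{-cN\sqrt M})$ in the second.

The next example, which lies outside Assumption 3, explains why Theorem 1 needs a new argument.

**Example 2** (The i.i.d. lower bound fails for the averaged covariance). Take $M\ge3$, Gaussian features and $H_m=0$. Let $Q_m$ be $4^{-m}$ times the projector onto the $m$-th of $M$ orthogonal subspaces of dimension $n$. The clients decouple, and the inverse Wishart mean gives $\mathbb E\mathcal V=N/(n-N-1)\asymp1/M$. Yet all effective ranks $R_k$ of $W$ are at most $3n$. By [7, Theorem 4], i.i.d. Gaussian samples with covariance $W$ have expected variance bounded below by a constant.

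### C. Proof of Theorem 1

We show that a small variance forces the expected projector onto the row space of $\Phi$ to be small. The other clients can then remove only a few directions from a given client's spectrum. What remains limits how widely that client can spread its own noise.

We start with a standard concentration bound.

**Lemma 1** (Gram matrices). *Let $Z\in\mathbb R^{p\times d}$ have independent entries as in Assumption 4, and fix $S\succeq0$ and $s\ge0$. There is $b=b(\sigma_x)\ge1$ such that, with probability at least $1-2e^{-s}$,*

$$\|ZSZ^\top-({\rm tr}\,S)I\|\le\tfrac14{\rm tr}\,S+b(p+s)\|S\|.$$

*In particular, if ${\rm tr}\,S\ge4b(p+s)\|S\|$, then on this event the eigenvalues of $ZSZ^\top$ lie in $[\frac12{\rm tr}\,S,\frac32{\rm tr}\,S]$.*

*Proof.* For a unit vector $u$, the vector $Z^\top u$ has independent standardized subgaussian entries. The Hanson–Wright inequality [16, Theorem 6.2.1] gives $|u^\top ZSZ^\top u-{\rm tr}\,S|\le C(\|S\|_F\sqrt x+\|S\|x)$ with probability at least $1-2e^{-x}$. Take $x=s+p\log9$ and a union bound over a $1/4$-net of the sphere. Conclude with $\|S\|_F^2\le\|S\|\,{\rm tr}\,S$ and the AM–GM inequality. ∎

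**Lemma 2** (Two independent copies). *Let $\Psi$ be a random matrix with finite $S=\mathbb E[\Psi^\top\Psi]$, and let $\Pi=\Psi^\dagger\Psi$. For every event $\mathcal G$,*

$$\|\mathbb E[\Pi\mathbf 1_{\mathcal G}]\|_F^2\le\mathbb E\big[\|S^{1/2}\Psi^\dagger\|_F^2\,\mathbf 1_{\mathcal G}\big].$$

*Proof.* Let primes denote an independent copy. The left side equals $\mathbb E[{\rm tr}(\Pi\Pi')\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}]$, and

$${\rm tr}(\Pi\Pi')={\rm tr}\big((\Psi'\Psi^\dagger)(\Psi\Psi'^\dagger)\big)\le\tfrac12\|\Psi'\Psi^\dagger\|_F^2+\tfrac12\|\Psi\Psi'^\dagger\|_F^2.$$

By symmetry, the left side is at most $\mathbb E[\|\Psi'\Psi^\dagger\|_F^2\mathbf 1_{\mathcal G}]$. Now integrate out $\Psi'$. ∎

For $S\succeq0$ with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and $\mu_j>0$, define the *clipped effective rank*

$$\widetilde R_j(S)=\frac{\big(\sum_i\min\{\mu_i,\mu_j\}\big)^2}{\sum_i\min\{\mu_i,\mu_j\}^2}.$$

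We have $\widetilde R_j(S)\ge j$. The Cauchy–Schwarz inequality gives $\widetilde R_j(\Lambda)\le j+R_j(\Lambda)$ for $j<d$.

The next lemma removes all dependence on the personalization rule.

**Lemma 3** (Subspaces of a random row space). *Let $Z$ be as in Lemma 1, let $\eta\in(0,1)$, and let $j\ge4b(p+\log(8/\eta))$. Fix $Y\in\mathbb R^{d\times d}$ of rank at least $j$. Let $\Pi$ be the projector onto a $q$-dimensional subspace of the row space of $ZY$, chosen in any measurable way. If $\mathbb P(\mathcal G)\ge\eta$, then*

$$\|\mathbb E[\Pi\mathbf 1_{\mathcal G}]\|_F^2\ge\frac{\eta^2q^2}{144\,\widetilde R_j(YY^\top)}.$$

*Proof.* Take a singular value decomposition $Y=\sum_i\sqrt{\mu_i}\,f_ig_i^\top$. Put $\nu_i=\min\{\mu_i,\mu_j\}$, $\tau=\sum_i\nu_i$ and $\omega=\sum_i\nu_i^2$. The deterministic matrix

$$T=\sum_{i\le j}g_ig_i^\top+\frac\tau\omega\sum_i\nu_ig_ig_i^\top\succeq0$$

satisfies $\|T\|_F\le\sqrt j+\tau/\sqrt\omega\le2\widetilde R_j(YY^\top)^{1/2}$.

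Each of $S_1=\sum_i\nu_if_if_i^\top$ and $S_2=\sum_i\nu_i^2f_if_i^\top$ has trace at least $j$ times its norm. By Lemma 1, with probability at least $1-\eta/2$,

$$ZS_1Z^\top\preceq\tfrac32\tau I,\qquad ZS_2Z^\top\succeq\tfrac12\omega I.$$

On this event, take any $w=Y^\top Z^\top u$ and put $h=\sum_{i\le j}\mu_i(f_i^\top Z^\top u)^2$. Since $\nu_i=\mu_i$ for $i>j$ and $\nu_i\mu_i\ge\nu_i^2$ for all $i$,

$$\|w\|^2\le h+\tfrac32\tau\|u\|^2,\qquad w^\top Tw\ge h+\tfrac12\tau\|u\|^2\ge\tfrac13\|w\|^2.$$

Thus ${\rm tr}(T\Pi)\ge q/3$ on this event, and so ${\rm tr}(T\,\mathbb E[\Pi\mathbf 1_{\mathcal G}])\ge\eta q/6$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 4** (Effective rank after projection). *Let $j\ge1$ and $4j\le k<d$. Put $\nu_i=\min\{\lambda_i,\lambda_k\}$ and $\omega=\sum_i\nu_i^2$. Suppose $0\preceq G\preceq I$ and*

$$\sum_i\nu_i^2(1-G_{ii})\le\omega/4.\tag{8}$$

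*Then $S=\Lambda^{1/2}G\Lambda^{1/2}$ has rank greater than $j$, and $\widetilde R_j(S)\le5(k+R_k(\Lambda))$.*

*Proof.* Let $\Lambda'={\rm diag}(\nu_i)$. Let $\mu_i$ and $\mu_i'$ be the ordered eigenvalues of $G^{1/2}\Lambda G^{1/2}$ and $G^{1/2}\Lambda'G^{1/2}$. The $\mu_i$ are also the eigenvalues of $S$. We have $\mu_i'\le\mu_i\le\lambda_i$ and $\mu_i'\le\lambda_k$. By (8) and $G_{ii}^2\ge1-2(1-G_{ii})$,

$$\sum_i\mu_i'^2=\|\Lambda'^{1/2}G\Lambda'^{1/2}\|_F^2\ge\sum_i\nu_i^2G_{ii}^2\ge\omega/2.$$

Since $j\lambda_k^2\le k\lambda_k^2/4\le\omega/4$, it follows that $\sum_{i>j}\mu_i^2\ge\omega/4$. This proves the rank claim. It also gives

$$\tilde\omega:=\sum_i\min\{\mu_i,\mu_j\}^2\ge\frac14\sum_{i>k}\lambda_i^2.$$

Splitting at index $k$, we have $\sum_i\min\{\mu_i,\mu_j\}\le\sqrt{k\tilde\omega}+\sum_{i>k}\lambda_i$. Hence $\widetilde R_j(S)^{1/2}\le\sqrt k+2R_k(\Lambda)^{1/2}$, which implies the bound. ∎

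*Proof of Theorem 1.* Let $v\ge0$ be such that $\mathcal G=\{\mathcal V\le v\}$ has probability at least $\delta$. It suffices to prove

$$\rho\le C(v+1/M).\tag{9}$$

**Step 1: the whole federation.** Let $\Pi=\Phi^\dagger\Phi$ and $\bar\Pi=\mathbb E[\Pi\mathbf 1_{\mathcal G}]$. Since $\mathbb E[\Phi^\top\Phi]=nW$, Lemma 2 and (4) give

$$\|\bar\Pi\|_F^2\le nv.\tag{10}$$

Also ${\rm tr}\,\bar\Pi\ge\delta n$ and $\|\bar\Pi\|_F^2\ge({\rm tr}\,\bar\Pi)^2/d$. Therefore $v\ge\delta^2n/d$.

Set

$$j=\lceil4b(2N+\log(32/\delta))\rceil,\qquad k=4j+\lceil64nv/\delta^2\rceil.$$

Then $k\ge N$ and $k/n\le C(v+1/M)$. If $k\ge d$, then (9) follows from $k/n>2$ and $\rho\le4$. Assume from now on that $k<d$.

**Step 2: what the other clients remove.** Fix $m$. Let $P_m$ be the projector onto the orthogonal complement of the rows of all $\Phi_l$ with $l\ne m$. It is independent of $Z_m$, and $I-P_m\preceq\Pi$.

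Put $G=V_m^\top P_mV_m$, and take $\nu_i$ and $\omega$ from Lemma 4. We have $\sum_i\nu_i^4\le\lambda_k^2\omega\le\omega^2/k$. So (10) gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_i\nu_i^2(1-G_{ii})\Big]\le\sum_i\nu_i^2(V_m^\top\bar\Pi V_m)_{ii}\le\omega\sqrt{\frac{nv}{k}}\le\frac{\delta\omega}{8}.$$

By Markov's inequality, $\mathcal G$ and (8) hold together with probability at least $\delta/2$.

Let $\mathcal F_m$ be the event that (8) holds and $\mathbb P(\mathcal G\mid Z_l,\ l\ne m)\ge\delta/4$. It depends only on the other clients. The previous bound gives $\delta/2\le\mathbb P(\mathcal F_m)+\delta/4$, so $\mathbb P(\mathcal F_m)\ge\delta/4$.

**Step 3: the client's own noise.** The $m$-th column block of $\Phi^\dagger$ is $B_m=(\Phi_mP_m)^\dagger$. Indeed, the columns of $B_m$ lie in the row space of $\Phi$, with $\Phi_mB_m=I$ and $\Phi_lB_m=0$ for $l\ne m$. Since $W\succeq W_m/M$, (4) gives

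$$\mathcal V\ge\frac1M\sum_m\|W_m^{1/2}B_m\|_F^2.\tag{11}$$

Condition on the other clients, and suppose $\mathcal F_m$ holds. The matrix $\Psi=\Phi_mP_m$ satisfies $\mathbb E[\Psi^\top\Psi]=NP_mW_mP_m$, and $P_mB_m=B_m$. Moreover $\Psi=A_mZ_mY$ with $Y=\Lambda^{1/2}V_m^\top P_m$. Its row space is therefore an $N$-dimensional subspace of the row space of $Z_mY$, and $YY^\top=\Lambda^{1/2}G\Lambda^{1/2}$.

Apply Lemmas 2–4 with $p=2N$, $q=N$ and $\eta=\delta/4$. They give

$$N\,\mathbb E\big[\|W_m^{1/2}B_m\|_F^2\mathbf 1_{\mathcal G}\mid Z_l,\ l\ne m\big]\ge\frac{cN^2}{k+R_k(\Lambda)}.$$

Integrating over $\mathcal F_m$ and using (11),

$$v\ge\mathbb E[\mathcal V\mathbf 1_{\mathcal G}]\ge\frac{cN}{k+R_k(\Lambda)}.$$

At this $k$, each of the three terms in (2) is at most $C(v+1/M)$. This proves (9). ∎

**Remark.** Steps 2 and 3 treat one client at a time. Theorem 1 therefore also holds for different positive spectra $\Lambda_m$, with $N/(k+R_k(\Lambda))$ replaced by the average of $N/(k+R_k(\Lambda_m))$. In particular, rescaling the clients as in [1, Example 2] leaves the lower bound unchanged.

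### D. Proof of Theorem 2

**Step 1: the eigenvectors.** By (6), $k\le4n\rho_0\le12n/\sqrt M$. Hence $2k\le d$ for $M\ge C$. Put $d'=d-k$.

For each $i\le k$, choose an angle $\varphi_i$ with

$$\lambda_i\sin^2\varphi_i+\lambda_{k+i}\cos^2\varphi_i=\lambda_k.$$

This is possible because $\lambda_{k+i}\le\lambda_k\le\lambda_i$. Let $O$ rotate each coordinate plane $(i,k+i)$ by $\varphi_i$. The upper left $k\times k$ block of $O\Lambda O^\top$ is a matrix $\Sigma\succ0$. The lower right block is

$$D={\rm diag}(\lambda_kI_k,\lambda_{2k+1},\dots,\lambda_d).$$

Draw independent Haar orthogonal matrices $O_m\in\mathbb R^{d'\times d'}$, and set

$$V_m={\rm diag}(I_k,O_m)\,O,\qquad D_m=O_mDO_m^\top,\qquad\bar D=\frac1M\sum_mD_m.$$

The diagonal blocks of $Q_m$ are $\Sigma$ and $D_m$. Since $Q_m\succeq0$, its off-diagonal block has norm at most $\sqrt{\lambda_1\lambda_k}$. This gives $\|Q_l-Q_m\|\le2\sqrt{\lambda_1\lambda_k}+\lambda_k\le3\sqrt{\lambda_1\lambda_k}$.

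Let $\tau={\rm tr}\,D\le{\rm tr}\,\Lambda$. We claim that

$${\rm tr}\,D^2\le28\rho_0\tau^2/N,\qquad\tau\ge\tfrac14N\sqrt M\,\|D\|.\tag{12}$$

Let $k_0$ attain the minimum in (2), so that $k\ge2k_0$. With $\nu_i=\min\{\lambda_i,\lambda_k\}$,

$$\sum_i\nu_i^2\le2\sum_{i>k_0}\lambda_i^2,\qquad\sum_{i>k_0}\lambda_i\le\Big(k\sum_{i>k_0}\lambda_i^2\Big)^{1/2}+\sum_i\nu_i.$$

Hence $R_{k_0}(\Lambda)^{1/2}\le\sqrt k+(2\widetilde R_k(\Lambda))^{1/2}$. Since $k\le\widetilde R_k(\Lambda)$, we obtain

$$N/\rho_0\le k_0+R_{k_0}(\Lambda)\le7\widetilde R_k(\Lambda).$$

The first claim follows from $\tau\ge\frac12\sum_i\nu_i$ and ${\rm tr}\,D^2\le\sum_i\nu_i^2$. The second follows from the first, because $k\|D\|^2\le{\rm tr}\,D^2$ and $k\ge2n\rho_0$.

**Step 2: three events.** Split $X=[X_{\rm sh},X_{\rm pr}]$ after column $k$, into shared and private features. Then $X_{\rm sh}=\Xi\Sigma^{1/2}$. Each row of $\Xi$ is the image of a vector $z$ under a matrix with orthonormal rows. The rows of $\Xi$ are thus independent, centered, isotropic and subgaussian.

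Let $U=A^\top(AA^\top)^{-1/2}$, which has orthonormal columns, and let $F=U^\top\Xi$. We show that each of the following events fails with probability at most $\delta/6$, jointly over the features and the $O_m$.

- (E1) $\frac\tau6I\preceq X_{\rm pr}X_{\rm pr}^\top\preceq5\tau I$.
- (E2) ${\rm tr}(X_{\rm pr}\bar DX_{\rm pr}^\top)\le C\tau^2\rho$ and $\|\bar D\|\le C\tau/n$.
- (E3) $F^\top F\succeq\frac n{68}I$ for all $\alpha$ satisfying (7).

*Event (E1).* The $m$-th row block of $X_{\rm pr}$ is $Y_mO_m^\top$, where $Y_m$ depends only on $Z_m$. We have $Y_mY_m^\top=Z_mSZ_m^\top$ for a fixed $S$ with the same nonzero eigenvalues as $D$. Apply Lemma 1 with $s=\log(24M/\delta)$, which (12) permits for $M\ge C$. With probability at least $1-\delta/12$, every $Y_mY_m^\top$ has eigenvalues in $[\tau/2,3\tau/2]$.

Given the $Z_m$, the matrices $(Y_mY_m^\top)^{-1/2}Y_mO_m^\top$ are independent uniform orthonormal frames. They have the same joint law as $(\Omega_m\Omega_m^\top)^{-1/2}\Omega_m$, where the $\Omega_m$ are the row blocks of a standard Gaussian $\Omega\in\mathbb R^{2n\times d'}$.

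Since $d'\ge Cn$, Lemma 1 places the eigenvalues of $\Omega\Omega^\top$ in $[d'/2,3d'/2]$ with probability at least $1-\delta/12$. The same bounds then hold for its diagonal blocks. The Gram matrix of the stacked frames therefore has eigenvalues in $[1/3,3]$, which gives (E1).

*Event (E2).* Since $\mathbb ED_m=(\tau/d')I$, (12) gives

$$\mathbb E\,{\rm tr}(X_{\rm pr}\bar DX_{\rm pr}^\top)=2n\,\mathbb E\,{\rm tr}\,\bar D^2\le2n\Big(\frac{{\rm tr}\,D^2}M+\frac{\tau^2}{d'}\Big)\le C\tau^2\rho.$$

For the norm we use the standard comparison of Haar and Gaussian matrices [17]. Realize $O_m^\top$ as the polar factor of a standard Gaussian $d'\times d'$ matrix $\Omega_m'$. Then $\mathbb E[\Omega_m'\mid O_m]=\gamma O_m^\top$, where $\gamma\ge c\sqrt{d'}$ is the expected average singular value.

The vertical stack of the matrices $D^{1/2}O_m^\top$ has norm $\|M\bar D\|^{1/2}$. For fixed $L$ and standard Gaussian $\Omega'$ with $d'$ columns, Chevet's inequality [18, Proposition 10.1] states that $\mathbb E\|L\Omega'\|\le\|L\|\sqrt{d'}+\|L\|_F$. Take $L=I_M\otimes D^{1/2}$. Jensen's inequality and (12) give

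$$\mathbb E\|\bar D\|^{1/2}\le C\Big(\sqrt{\|D\|/M}+\sqrt{\tau/d'}\Big)\le C\sqrt{\tau/n}.$$

Two applications of Markov's inequality give (E2).

*Event (E3).* By [16, Theorem 4.6.1], any fixed set of $q$ rows of $\Xi$ has singular values within $b'(\sqrt k+\sqrt s)$ of $\sqrt q$, with probability at least $1-2e^{-s}$. Here $b'$ depends only on $\sigma_x$.

For $\beta\le1/4$, at most $e^{M\beta\log(e/\beta)}$ sets $J\subseteq[M]$ have $|J|\ge(1-\beta)M$. Take $s=M\beta(1+\log(e/\beta))$, with $\beta=\beta(\sigma_x)$ small, and recall that $k\le12n/\sqrt M$. For $M\ge C$, a union bound shows that with probability at least $1-\delta/12$,

$$\|\Xi^t\|\le\tfrac32\sqrt n,\qquad\sigma_{\min}(\Xi_J^v)\ge\tfrac12\sqrt n\quad\text{for all such }J.$$

Here $\Xi^t$ contains all training rows, and $\Xi_J^v$ contains the validation rows of the clients in $J$.

Integrating Lemma 1 gives $\mathbb E\|Z_m\Lambda Z_m^\top\|\le C({\rm tr}\,\Lambda+N\lambda_1)$. Let $J$ be the set of clients with $\|Z_m\Lambda Z_m^\top\|\le C'({\rm tr}\,\Lambda+N\lambda_1)$. For a large constant $C'$, Markov's inequality gives $|J|\ge(1-\beta)M$ with probability at least $1-\delta/12$.

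Take $c\le1/(4C')$ in (7). For $m\in J$, the matrix $\Gamma_m=\frac\alpha NX_m^vX_m^{t\top}$ then has norm at most $1/4$. As $A_m=[I,-\Gamma_m]$, we get $A_mA_m^\top\preceq\frac{17}{16}I$. For every unit vector $u$,

$$\|Fu\|^2\ge\frac{16}{17}\sum_{m\in J}\|\Xi_m^vu-\Gamma_m\Xi_m^tu\|^2\ge\frac{16}{17}\Big(\frac12-\frac38\Big)^2n=\frac n{68}.$$

This proves (E3).

By Fubini's theorem, we can now fix $O_1,\dots,O_M$ so that (E1)–(E3) hold with probability at least $1-\delta/2$ over the features. We work on this event.

**Step 3: the variance.** For one-step MAML,

$$W_m=(I-\alpha Q_m)Q_m(I-\alpha Q_m)+\frac{\alpha^2}N\Big(\mathbb E\big[(x_m^\top Q_mx_m)x_mx_m^\top\big]-Q_m^3\Big).$$

Subgaussian fourth moments bound the expectation by $C\,{\rm tr}(\Lambda^2)Q_m$. Condition (7) gives $|\alpha|\lambda_1\le1$ and $\alpha^2{\rm tr}(\Lambda^2)/N\le1$. Hence

$$W_m\preceq CQ_m,\qquad W\preceq C\,{\rm diag}(\Sigma,\bar D).\tag{13}$$

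Put $K_{\rm sh}=F\Sigma F^\top$, $K_{\rm pr}=U^\top X_{\rm pr}X_{\rm pr}^\top U$ and $K=K_{\rm sh}+K_{\rm pr}$. Then $\Phi^\dagger A=BU^\top$, where $B=(U^\top X)^\dagger$ has row blocks

$$B_{\rm sh}=\Sigma^{1/2}F^\top K^{-1},\qquad B_{\rm pr}=X_{\rm pr}^\top UK^{-1}.$$

By (E1), $\|K^{-1}\|\le6/\tau$. The matrix

$$F\Sigma^{1/2}B_{\rm sh}=K_{\rm sh}K^{-1}=I-K_{\rm pr}K^{-1}$$

has rank at most $k$ and norm at most $31$. So (E3) gives

$$\|\Sigma^{1/2}B_{\rm sh}\|^2\le C/n,\qquad\|\Sigma^{1/2}B_{\rm sh}\|_F^2\le Ck/n\le C\rho.$$

By (E1) and (E2),

$$\|\bar D^{1/2}B_{\rm pr}\|^2\le C/n,\qquad\|\bar D^{1/2}B_{\rm pr}\|_F^2\le\frac{36}{\tau^2}{\rm tr}(X_{\rm pr}\bar DX_{\rm pr}^\top)\le C\rho.$$

With (13), these yield $\mathcal V=\|W^{1/2}B\|_F^2\le C\rho$ and $\|W^{1/2}B\|^2\le C/n$.

**Step 4: the bias.** Let $e$ stack the vectors $X_m(\theta_m^{\rm gt}-\bar\theta)$, and let $w=(I-\Phi^\dagger\Phi)\bar\theta$. Then

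$$\mathbb E_\epsilon\hat\theta_0-\theta_0^*=-w+BU^\top e+(\bar\theta-\theta_0^*).$$

For the first term, $U^\top Xw=0$ means that $F\Sigma^{1/2}w_{\rm sh}=-U^\top X_{\rm pr}w_{\rm pr}$. So (E1) and (E3) give $\|w_{\rm sh}\|_\Sigma^2\le C\tau\|\bar\theta\|^2/n$. By (E2), the same bound holds for $\|w_{\rm pr}\|_{\bar D}^2$, and by (13) it holds for $\|w\|_W^2$.

For the second term, $\mathbb E\|e\|^2=2n\Delta^2$. Outside an event of probability $\delta/2$, we therefore have $\|BU^\top e\|_W^2\le C\Delta^2$.

For the third term,

$$\|\bar\theta-\theta_0^*\|_W^2=\mathcal E(\bar\theta)\le\frac1M\sum_m\|\bar\theta-\theta_m^{\rm gt}\|_{W_m}^2\le C\Delta^2.$$

Substituting these bounds in (4) completes the proof. ∎

### E. Proof of Corollary 1

The hypothesis and the AM–GM inequality give $\rho_0\ge2/\sqrt{(1+\kappa)M}$. By (6) and $d\ge M^{3/2}N$, we also have $\rho\le4/\sqrt M$. For $M\ge C$, claims 2 and 3 follow from Theorems 1 and 2.

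For claim 1, suppose $\mathbb P(\mathcal V\le v)\ge\delta$. The row space of $\Phi$ is an $n$-dimensional subspace of the row space of $X=Z\Lambda^{1/2}V_1^\top$, where $Z$ stacks the $Z_m$. Apply Lemma 3 with $p=2n$, $q=n$, $\eta=\delta$ and $j=\lceil4b(2n+\log(8/\delta))\rceil$. For $M\ge C$ we have $j<d$. Together with (10), this gives

$$nv\ge\frac{cn^2}{j+R_j(\Lambda)}\ge\frac{cn^2}{(1+\kappa)j}.$$

Since $j\le Cn$, we conclude that $v\ge c$. ∎

## IV. Conclusions

For linear regression with enough clients and dimensions, the quantity $\rho$ in (2) is the best variance that a given client spectrum permits, up to constant factors and an additive $1/M$. Every positive spectrum admits variance $O(M^{-1/2})$ once $d\ge M^{3/2}N$. For summable power-law spectra and geometric spectra this rate is optimal, and no linear personalization rule makes identical clients overfit benignly.

These results describe the best case over eigenvectors, with the test error averaged over the $M$ clients. The leading constant, the corresponding limit for unseen clients, and nonlinear personalization rules remain open.
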